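# Eigenvalues of dot-product kernels on the sphere beyond rapidly decaying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We study the eigenvalues of the integral operator on $S^m$ generated by a kernel $\sum b_n(x\cdot y)^n$. For positive summable coefficients satisfying two regularity conditions, we prove one asymptotic formula, with its exact constant, that holds uniformly in the dimension. The conditions cover the sequences considered by Azevedo and Menegatto and every positive summable logarithmico-exponential sequence. The first condition alone gives two-sided bounds with dimension-free constants. For nonnegative summable coefficients with no regularity, we characterize the positive sequences that occur, up to absolute constants, as the eigenvalues of even degree or of odd degree.*

**Keywords:** *sphere, integral operators, dot product kernels, eigenvalue asymptotics, dimension-free estimates.*

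## 1 Introduction

Let $\sigma_m$ be the surface measure on the unit sphere $S^m\subset\mathbb R^{m+1}$, $m\ge2$, and put $\nu=(m-1)/2$. An absolutely summable sequence $\{b_n\}$ defines a *dot product kernel* and a compact operator on $L^2(S^m,\sigma_m)$,

$$\mathcal K(f)(x)=\int_{S^m}\Big(\sum_{n=0}^\infty b_n(x\cdot y)^n\Big)f(y)\,d\sigma_m(y).\tag{1}$$

This operator multiplies the spherical harmonics of degree $k$ by a number $\lambda_k$. By Schoenberg's theorem [16], nonnegative coefficients give exactly the continuous zonal kernels that are positive definite in every dimension. Gaussian kernels and the kernels of wide neural networks are examples. The order of $\lambda_k$ determines the reproducing kernel Hilbert space of such a kernel.

Azevedo and Menegatto [2, 3] proved that, for fixed $m$,

$$\lambda_k\asymp b_k\,2^{-k}k^{-\nu}\qquad(k\to\infty)\tag{2}$$

when the coefficients are positive and $b_n/b_{n-1}=O(n^{-\delta})$ for some $\delta>1/2$. Later work treats other rates of decay one at a time, again in fixed dimension. Scetbon and Harchaoui [15] gave upper bounds for all $\delta>0$. For $b_n\asymp r^n$ they placed $\lambda_k$ between multiples of $(r/4)^k$ and $r^k$. Geifman, Galun, Jacobs and Basri [8] obtained $\lambda_k\sim Ck^{2-m-2a}$ when $b_n\sim n^{-a}$ with noninteger $a>1$. Murray, Jin, Bowman and Montúfar [14] added an upper bound for $b_n=O(e^{-c\sqrt n})$ and non-matching bounds for $b_n\asymp n^{1/2}r^n$.

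A second line of work starts from the function $\sum b_nt^n$. It uses expansions at $t=\pm1$ ([5, 11]) or, for Chebyshev and Gegenbauer coefficients, contour integrals ([6, 17]).

Here the decay hypothesis behind (2) is replaced by two regularity conditions, (A) and (B), on the quotients $b_n/b_{n-2}$ of a positive sequence. They follow from the hypothesis of [2, 3]. They also hold for polynomial, stretched exponential, geometric and factorial decay, and for all logarithmico-exponential rates in between. Under these conditions Theorem 7 gives

$$\lambda_k\sim(2\pi)^{m/2}e^\nu\,\Gamma(z_k)\Big(\frac e{z_k}\Big)^{z_k}\max_{x\ge k}\frac{b(x)\,x^{x+1/2}}{(x-k)^{(x-k)/2}(x+k+m-1)^{(x+k+m-1)/2}}$$

as $k\to\infty$, *uniformly in $m\ge2$*. The function $b(x)$ interpolates the coefficients, and $z_k=\beta_k-1$ is defined in (6). The proof is a discrete Laplace method. Its main point is that the terms of the series for $\lambda_k$ may have a Poisson, a Gaussian or an inverse gamma profile, and the same expression is exact in all three cases. Condition (B) is modelled on the local regularity conditions of saddle point theory ([4, 10]).

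Section 2 locates the largest term of the series and finds the exact range of validity of (2). Section 3 contains the main theorem and examples. Section 4 assumes only nonnegativity and summability, and describes all possible orders of the eigenvalues of each parity. That result is an analogue of theorems of Erdős and Kővári [7] and of Abakumov and Doubtsov [1] on power series with positive coefficients. The idea of summing a sparse family of supporting monomials comes from their work.

## 2 Locating the largest term of the eigenvalue series

The two parities do not interact. We fix one of them, $\Pi=2\mathbb Z_+$ or $\Pi=2\mathbb Z_++1$, and all degrees and coefficient indices below belong to $\Pi$.

We start with the eigenvalue formula of [2, 3]. We include its derivation because the version printed in [3] is too small by a factor $2$, which matters for exact constants.

**Lemma 1.** *We have $\lambda_k=\sum_n b_nw_k(n)$, where $w_k(n)=0$ for $n<k$ and*

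$$w_k(k+2s)=\frac{2\pi^{\nu+1}(k+2s)!}{2^{k+2s}\,s!\,\Gamma(s+k+\nu+1)},\qquad s\in\mathbb Z_+.$$

**Proof.** By the Funk–Hecke and Rodrigues formulas [13], the eigenvalue of degree $k$ of $(x\cdot y)^n$ is

$$\frac{2\pi^{m/2}}{2^k\Gamma(k+m/2)}\int_{-1}^1(t^n)^{(k)}(1-t^2)^{k+m/2-1}\,dt.$$

The integral vanishes unless $n=k+2s$ with $s\in\mathbb Z_+$. In that case it equals $n!\,B(s+\frac12,k+\frac m2)/(2s)!$. Now use $\Gamma(s+\frac12)/(2s)!=\sqrt\pi/(4^ss!)$ and sum over $n$. ∎

Put $M=k+\nu$ and $t_s=b_{k+2s}w_k(k+2s)$, so that $\lambda_k=\sum_{s\ge0}t_s$. For nonzero coefficients,

$$\frac{t_s}{t_{s-1}}=\frac{n(n-1)}{4s(s+M)}\,\frac{b_n}{b_{n-2}},\qquad n=k+2s.\tag{3}$$

This already decides when (2) is true.

**Corollary 2.** *Fix $m$ and let $b_n>0$ for large $n$. Then (2) holds if and only if $b_n/b_{n-2}=O(1/n)$. Moreover, $\lambda_k\sim2\pi^{\nu+1}b_k2^{-k}k^{-\nu}$ if and only if $b_n/b_{n-2}=o(1/n)$.*

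**Proof.** We have $t_0\sim2\pi^{\nu+1}b_k2^{-k}k^{-\nu}$ and $t_1/t_0\sim kb_{k+2}/(4b_k)$. Since $\lambda_k\ge t_0+t_1$, both conditions are necessary. Conversely, let $\eta_k=\sup_{n>k}nb_n/b_{n-2}$. By (3), $t_s/t_{s-1}\le\eta_k/(2s)$, so $t_0\le\lambda_k\le t_0e^{\eta_k/2}$. ∎

Outside this range the first term no longer gives the order of the sum. To find the term that matters, define

$$\psi_n=\frac{n(n-1)}4\Big(1-\frac{b_n}{b_{n-2}}\Big),\qquad \alpha_n=\psi_{n+2}-\psi_n.$$

Our two conditions do not involve the dimension.

**(A)** There are $n_0\ge2$ and $A\ge1$ such that $b_n>0$ for $n\ge n_0-2$, and $1/A\le\alpha_{n'}\le A\alpha_n$ whenever $n,n'\ge n_0$ and $n'\le2n$.

**(B)** For each $R>0$, $\alpha_{n'}/\alpha_n\to1$ as $n\to\infty$, uniformly for $|\log(n'/n)|\le R/\sqrt{\alpha_n}$.

Recall that a logarithmico-exponential function is built from $x$ and real constants by finitely many arithmetic operations, exponentials and logarithms. This class is closed under translation and differentiation, and each of its members is eventually monotone (Hardy [9]).

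**Proposition 3.** *An eventually positive summable sequence satisfies (A) and (B) in each of the following cases:*

(i) *$\alpha_n\sim cn^\gamma$ with $c>0$ and $\gamma\ge0$;*

(ii) *$b_n/b_{n-2}=o(1/n)$, and in particular $b_n/b_{n-1}=O(n^{-\delta})$ with $\delta>1/2$;*

(iii) *$b_n=f(n)$ for large $n$, with $f$ logarithmico-exponential.*

**Proof.** Case (i) is immediate. In case (ii), $\psi_n=n(n-1)/4+o(n)$, so $\alpha_n\sim n$.

In case (iii), $\alpha_n=\alpha(n)$ for a logarithmico-exponential function $\alpha$, which has a limit in $[-\infty,\infty]$. If the limit were less than $1$, then eventually $\psi_n\le(n-1)/2$. This means $nb_n\ge(n-2)b_{n-2}$, contradicting summability. A finite limit is therefore covered by (i).

If $\alpha\to\infty$, then $\alpha$ eventually increases, and $\psi_n\le n^2/4$ forces $\alpha_n=O(n)$. Hence the limit of $x\alpha'(x)/\alpha(x)$, which exists, lies in $[0,1]$. Thus $1\le\alpha_{n'}/\alpha_n\le(n'/n)^2$ for $n'\ge n$ large, and (A) and (B) follow. ∎

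Until the examples of Section 3 we assume (A) and take $k\ge n_0$. The letter $C$ denotes positive constants that depend only on $A$ and $n_0$. For each integer $s$, possibly negative, with $k+2s\ge n_0$, let

$$F_s=\psi_{k+2s}+\frac{m(k+2s)-k(k+m-1)}4,\qquad\Delta_s=F_{s+1}-F_s=\alpha_{k+2s}+\frac m2.$$

With $n=k+2s$, direct expansion gives

$$s(s+M)-F_s=\frac{n(n-1)b_n}{4b_{n-2}}>0.\tag{4}$$

So (3) becomes

$$\frac{t_s}{t_{s-1}}=1-\frac{F_s}{s(s+M)},\qquad s\ge1.\tag{5}$$

Now $F_0<0$ and $F_s$ increases to infinity. Let $p\ge0$ be the last index with $F_p\le0$. Then $t_p$ is the largest term, and we set

$$n_k=k+2p=\max\{n\ge k:\ 4\psi_n+mn\le k(k+m-1)\},\qquad\beta_k=\alpha_{n_k}+\frac m2.\tag{6}$$

We abbreviate

$$\beta=\beta_k,\qquad P=p+1,\qquad\tau=\sqrt{P(P+M)/\beta}.$$

The number $\tau$ will be the width of the peak. Condition (A) gives

$$\Delta_s\ge1+1/A\ \ (\text{all }s),\qquad\Delta_s\ge\beta/A\ \ (s\ge p/2),\qquad\Delta_s\le A\beta\ \ (s\le2p).\tag{7}$$

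**Lemma 4.** *We have $kM\le Cn_k\beta$ and*

$$\frac P{4A}\le\tau^2\le CP^2\Big(\frac1\beta+\frac1P+\frac1k\Big).$$

*In particular, $C^{-1}\le\tau\le CP$. Also $\tau/n_k=O(\alpha_{n_k}^{-1/2})$, with a constant that may depend on the kernel but not on $k$ or $m$.*

**Proof.** By (A), $\psi_{n_k+2}\le n_0^2/4+An_k\alpha_{n_k}/2$. Since $F_P>0$,

$$kM\le k(k+m-1)<4\psi_{n_k+2}+m(n_k+2)\le Cn_k\beta.$$

Hence $\tau^2/P^2=1/\beta+M/(P\beta)\le1/\beta+C(k+2p)/(kP)$, which gives the upper bound. By (7) and (4),

$$P\beta/A\le F_{2P}-F_P<2P(2P+M).$$

So $\beta\le4A(P+M)$, which gives the lower bound.

Finally, $n\alpha_n/A\le\psi_{3n}-\psi_n\le9n^2/4-\psi_{n_0}$ shows that $\alpha_n=O(n)$. From $P\le n_k/2$ and $P+M\le2n_k+m/2$ we get $\tau^2/n_k^2\le1/\alpha_{n_k}+1/(2n_k)$. The last assertion follows. ∎

## 3 Bounds and asymptotics for the eigenvalues

We first bound the terms away from the peak. The bound has to be polynomial, since the coefficients may decay polynomially.

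**Lemma 5.** *With $\varepsilon=1/(2A)$,*

$$t_s\le Ct_p\big(1+|s-p|/\tau\big)^{-1-\varepsilon},\qquad s\in\mathbb Z_+.\tag{8}$$

*Moreover, $C^{-1}\tau t_p\le\lambda_k\le C\tau t_p$.*

**Proof.** Let $j\ge L\tau$ be an integer, where $L\ge1$ will depend only on $A$ and $n_0$. Put $\beta'=\max\{\beta/A,1+1/A\}$. By (7), $F_{P+j}\ge\beta'j$. Lemma 4 gives $2P+M\le2\beta\tau^2/P\le C\beta\tau$, so

$$(P+j)(P+j+M)=j^2+j(2P+M)+\beta\tau^2\le j^2\Big(1+\frac{C\beta}L\Big)\le j^2\beta'\Big(\frac A{A+1}+\frac{CA}L\Big).$$

For large $L$ the last bracket is at most $1/(1+\varepsilon)$. Then (5) yields

$$\frac{t_{p+j+1}}{t_{p+j}}\le1-\frac{1+\varepsilon}j\le\Big(\frac j{j+1}\Big)^{1+\varepsilon}.$$

Suppose also that $j\le p-1$. At least half of the integers in $[p-j,p-1]$ are at least $p/2$, so $-F_{p-j}\ge j\beta/(2A)$. If $L^2\ge6A$, it follows that

$$\frac{t_{p-j}}{t_{p-j-1}}\ge1+\frac j{2A\tau^2}\ge1+\frac3j\ge\Big(\frac{j+1}j\Big)^2.$$

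Multiply these inequalities from $j=\lceil L\tau\rceil\le C\tau$ onwards, and use $t_s\le t_p$ for the indices closer to $p$. This proves (8), and summing gives $\lambda_k\le C\tau t_p$.

For $1\le j\le P$, (7) gives $F_{p+j}\le A\beta j$. Hence $t_{p+j}/t_{p+j-1}\ge1-Aj/\tau^2$. Consequently $t_{p+j}/t_p\ge1-Aj^2/\tau^2\ge1/2$ for $0\le j\le\min\{P,\tau/\sqrt{2A}\}$. There are at least $C^{-1}\tau$ such $j$. ∎

Extend the coefficients to real $x\ge n_0$ by requiring $\log b(x)$ to be affine between consecutive points of $\Pi$. With $0^0=1$, define

$$H_k(x)=(2\pi)^{m/2}e^\nu\frac{b(x)\,x^{x+1/2}}{(x-k)^{(x-k)/2}(x+k+m-1)^{(x+k+m-1)/2}},\qquad x\ge k.$$

To compare $H_k$ with the terms of the series, let $t(s)$ and $u(s)$, $s\ge0$, have logarithms affine between consecutive integers, with

$$t(i)=t_i,\qquad u(i)=t_i\,i!\sqrt{(i+M)/(2\pi)},\qquad i\in\mathbb Z_+.$$

Put $h(s)=u(s)(e/s)^s$.

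**Proposition 6.** *For $s\ge0$, with absolute implied constants,*

$$H_k(k+2s)=h(s)\,e^{O(1/k)},\qquad h(s)=t(s)\sqrt{(s+1)(s+1+M)}\;e^{O(1/(s+1))}.\tag{9}$$

*The functions $h(s)$ and $H_k(k+2s)$ attain their maxima, and do so only where $|s-p|\le C\tau$. Both maxima lie between $C^{-1}\tau t_p\sqrt\beta$ and $C\tau t_p\sqrt\beta$.*

**Proof.** Consider $\log[H_k(k+2s)(s/e)^s/u(s)]$. At integers it is $O(1/k)$, by Stirling's formula for $(k+2s)!$ and $\Gamma(s+M+1)$ in Lemma 1. Between integers its second derivative is

$$\frac4x-\frac2{x^2}-\frac1{s+M}=O(1/k),\qquad x=k+2s.$$

This proves the first formula. The second is clear for $s\le1$. For $s\ge1$ it follows from Stirling's formula for $i!$, since $s\log s$ differs from its piecewise affine interpolant by $O(1/s)$.

Because $\tau\ge C^{-1}$, estimate (8) extends to $t(s)$. Because $\tau\le CP$,

$$\sqrt{(s+1)(s+1+M)}\le C\tau\sqrt\beta\,\big(1+|s-p|/\tau\big).$$

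Thus $h(s)\le C\tau t_p\sqrt\beta\,(1+|s-p|/\tau)^{-\varepsilon}$, while $h(p)\ge C^{-1}\tau t_p\sqrt\beta$. The remaining assertions follow. ∎

We can now prove the main result. Put $G(z)=\Gamma(z)(e/z)^z$, so that $G(z)\sim\sqrt{2\pi/z}$ as $z\to\infty$.

**Theorem 7.** *Let $\mathcal K$ be as in (1), with coefficients satisfying (A). With $\beta_k$ given by (6), put*

$$\Lambda_k=G(\beta_k-1)\max_{x\ge k}H_k(x).$$

(i) *There is a constant $C$, depending only on $A$ and $n_0$, such that*

$$C^{-1}\Lambda_k\le\lambda_k\le C\Lambda_k\qquad\text{for all }k\ge n_0\text{ and all }m\ge2.$$

(ii) *If (B) also holds, then*

$$\lim_{k\to\infty}\ \sup_{m\ge2}\Big|\frac{\lambda_k}{\Lambda_k}-1\Big|=0.$$

**Proof.** Since $\beta\ge1+1/A$, we have $C^{-1}\le G(\beta-1)\sqrt\beta\le C$. So (i) follows from Lemma 5 and Proposition 6.

For (ii), take any sequence of pairs $(k,m)$ with $k\to\infty$. By (9), it suffices to find a subsequence along which $\lambda_k\sim G(\beta-1)\max h$. After passing to a subsequence, one of three cases occurs.

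*Case 1: $p$ is constant.* By Lemma 4, $\tau\asymp1$, so $\beta\asymp M\to\infty$. Also $0<-F_0<F_P-F_0\le AP\beta$. We may therefore assume that $\beta/M\to\theta$ and $-F_0/M\to y\ge0$, with both limits finite.

By (B) and $\alpha_n=O(n)$, we have $\Delta_s\sim\beta$ for each fixed $s\in\mathbb Z$. Hence $F_s/M\to\theta s-y$. Inequality (4) now gives $\theta s-y\le s$ for all integers $s$ of either sign, which forces $\theta=1$.

By (5), $t_s/t_{s-1}\to y/s$ for each $s\ge1$. In particular $t_p/t_0$ is bounded, so (8) and dominated convergence give $\lambda_k\sim t_0e^y$.

We also have $u(i)/u(i-1)\to y$ for each $i\ge1$, so $h(y)/u(0)\to e^y$. The maximum of $h$ is attained in a fixed bounded interval. For any $\eta>0$, eventually

$$h(s)/u(0)\le\big(e(y+\eta)/s\big)^s\le e^{y+\eta}$$

on that interval. Thus $\max h\sim u(0)e^y=t_0e^y\sqrt{M/(2\pi)}$. Since $G(\beta-1)\sim\sqrt{2\pi/M}$, this case is complete.

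*Case 2: $p\to\infty$ and $\beta\to\infty$.* By Lemma 4, $\tau\to\infty$ and $\tau=o(P)$. Fix $R>0$. The last assertion of Lemma 4 and (B) give $\Delta_{p+j}\sim\beta$, uniformly for $|j|\le R\tau$. Since $-\beta<F_p\le0$, in the same range

$$F_{p+j}=\beta\,(j+o(\tau)),\qquad(p+j)(p+j+M)\sim\beta\tau^2.$$

By (5), $\log(t_{p+j}/t_{p+j-1})=-j/\tau^2+o(1/\tau)$. Summing gives

$$t_{p+j}=t_p\exp\Big(-\frac{j^2}{2\tau^2}+o(1)\Big),\qquad|j|\le R\tau.$$

By (8), the other terms contribute at most $CR^{-\varepsilon}\tau t_p$. Letting $R\to\infty$, we obtain $\lambda_k\sim\sqrt{2\pi}\,\tau t_p$. Proposition 6 and $t(s)\le t_p$ give $\max h\sim\tau t_p\sqrt\beta$. The quotient is asymptotic to $\sqrt{2\pi/\beta}\sim G(\beta-1)$.

*Case 3: $p\to\infty$ and $\beta\to\kappa\in(1,\infty)$.* The bound $kM\le Cn_k\beta$ gives $k\le M=o(n_k)$. Hence $M=o(p)$ and $\tau\asymp p$. Fix $R>1$. Since $\alpha_{n_k}$ is bounded, (B) gives $\Delta_s\to\kappa$ uniformly for $p/R\le s\le Rp$. In that range $F_s=\kappa(s-p)+o(p)$, so

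$$\log(t_s/t_{s-1})=-\kappa(s-p)/s^2+o(1/p).$$

Summing and using (9), we find that locally uniformly in $z\in(0,\infty)$,

$$\frac{t(zp)}{t_p}\to z^{-\kappa}e^{\kappa-\kappa/z},\qquad\frac{h(zp)}{pt_p}\to z^{1-\kappa}e^{\kappa-\kappa/z}.$$

For $s<p/R$ we have $t_s\le t_p$ and $h(s)\le Ct_p(p/R+1+M)$. For $s>Rp$ we use (8) and Proposition 6. Letting $R\to\infty$ gives

$$\frac{\lambda_k}{pt_p}\to\int_0^\infty z^{-\kappa}e^{\kappa-\kappa/z}\,dz=e^\kappa\kappa^{1-\kappa}\,\Gamma(\kappa-1),$$

$$\frac{\max h}{pt_p}\to\max_{z>0}z^{1-\kappa}e^{\kappa-\kappa/z}=e^\kappa\kappa^{1-\kappa}\Big(\frac{\kappa-1}e\Big)^{\kappa-1}.$$

The quotient of the two limits is $G(\kappa-1)$. ∎

The weights $w_k(n)$ are nonnegative and vanish for $n<k$. So (ii) remains true, with the same $\Lambda_k$, for any complex coefficients $\tilde b_n$ with $\tilde b_n/b_n\to1$. Only a comparison sequence needs to be regular.

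In the examples we use one more consequence of Lemma 4 and Proposition 6. If $\alpha_n\to\infty$, then every maximum point of $H_k$ is asymptotic to $n_k$, uniformly in $m$.

**Example (small powers of the factorial).** Fix $m$ and let $b_n=c^n/(n!)^\delta$ with $c>0$ and $0<\delta\le1/2$. This is the range excluded in [2, 3]. Here $\alpha_n\sim n$ and $n_k\sim\beta_k\sim k$, so $G(\beta_k-1)H_k(k)\sim2\pi^{\nu+1}b_k2^{-k}k^{-\nu}$.

For $s=o(k)$, Stirling's formula gives $H_k(k+2s)/H_k(k)\sim e^{E(s)}$, where $E(0)=0$ and

$$E'(s)=\log\frac{c^2(k+2s)^{2-2\delta}}{4s(s+k)}.$$

With $y=c^2k^{1-2\delta}/4$, integration gives $E(s)=s\log(ey/s)+(3-4\delta)s^2/(2k)+O(s^3/k^2)$. The maximum occurs at $s=y(1+O(y/k))$. Therefore

$$\lambda_k=\frac{2\pi^{\nu+1}b_k}{2^kk^\nu}\exp\Big(\frac{c^2}4k^{1-2\delta}+\frac{(3-4\delta)c^4}{32}k^{1-4\delta}+O(k^{1-6\delta})+o(1)\Big).$$

**Example (exponential decay, uniformly in the dimension).** Let $b_n\sim n^a\exp(-cn^\gamma)$ with $a\in\mathbb R$, $c>0$ and $0<\gamma\le1$. We may assume equality for large $n$. Put

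$$g(x)=x^2\big(1-e^{-2c\gamma x^{\gamma-1}}\big),\qquad\phi(x)=g(x)+(m-1)x.$$

Then $\phi(x)/x$ increases, and there is a unique $\xi>k$ with $\phi(\xi)=k(k+m-1)$. We have $4\psi_n\sim g(n)$ and $\alpha_n\sim g'(n)/2\to\infty$. So (6) gives $\phi(n_k)\sim\phi(\xi)$, and hence $n_k\sim\xi$, uniformly in $m$.

Replacing $b(x)$ by $x^a\exp(-cx^\gamma)$ changes $H_k$ by a factor $1+o(1)$. After this replacement, the derivative of $x^{-a-1/2}H_k(x)$ has the sign of $\phi(\xi)-\phi(x)$. Since the maximum points of $H_k$ are asymptotic to $\xi$, we get $\max H_k\sim H_k(\xi)$. Thus, uniformly in $m\ge2$,

$$\lambda_k\sim\frac{(2\pi)^{\nu+1}e^\nu\,\xi^{k+a+1/2}\exp\big(-c\xi^\gamma+c\gamma(\xi-k)\xi^{\gamma-1}\big)}{\sqrt{(g'(\xi)+m)/2}\;(\xi+k+m-1)^{k+\nu}}.$$

**Example (Gaussian kernel).** For $b_n=c^n/n!$ we have $\alpha_n=n+1/2$, whatever $c>0$ is. So (A) holds with $A=2$ and $n_0\in\{2,3\}$. Put $W=\sqrt{M^2+c^2}$. Then $|\beta_k-W|\le1$. Up to absolute constants, $b(x)x^{x+1/2}$ may be replaced by $(ce)^x$, and the maximum then occurs at $x=W-\nu$. Part (i) of the theorem gives

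$$\lambda_k\asymp\frac{(2\pi)^{m/2}c^ke^W}{\sqrt W\,(M+W)^M},$$

with absolute constants, for all $c>0$, $m\ge2$ and $k\ge2$. This serves as a check: it agrees with the Bessel function formula of [12] combined with Debye's approximation.

## 4 Describing the possible orders of the eigenvalues

We now fix $m$ and drop (A) and (B). By Lemma 1,

$$w_{k+2}(n)=r_k(n)\,w_k(n),\qquad r_k(x)=\frac{\max\{x-k,0\}}{x+k+m+1}.\tag{10}$$

The function $r_k$ is nondecreasing, is strictly increasing on $[k,\infty)$, and tends to $1$. Let $d_k$ be the dimension of the space of spherical harmonics of degree $k$. Taking the trace of the operator with kernel $(x\cdot y)^n$ gives

$$\sum_k d_kw_k(n)=\sigma_m(S^m).\tag{11}$$

Call a positive sequence $\{\ell_k\}_{k\in\Pi}$ *admissible* if $\sum d_k\ell_k<\infty$ and there is a nondecreasing sequence $N_k\in\Pi$, with $N_k\ge k$, such that

$$r_k(N_k)\le\frac{\ell_{k+2}}{\ell_k}\le r_k(N_{k+2}),\qquad k\in\Pi.\tag{12}$$

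**Theorem 8.** (i) *Let $\{b_n\}$ be nonnegative and summable, with $b_n>0$ for infinitely many $n\in\Pi$. Then there is an admissible sequence such that $\ell_k\le\lambda_k\le2\ell_k$ for all $k\in\Pi$.*

(ii) *For every admissible sequence there is a nonnegative summable $\{b_n\}$, supported on $\Pi$, such that $\ell_k/2\le\lambda_k\le8\ell_k$ for all $k\in\Pi$.*

**Proof.** All indices in this proof belong to $\Pi$.

(i) The eigenvalues are positive and tend to $0$. Put

$$c_n=\min_{j\le n}\frac{\lambda_j}{w_j(n)},\qquad\ell_k=\sup_nc_nw_k(n).$$

Then $0<\ell_k\le\lambda_k$, so $\sum d_k\ell_k<\infty$ by (11). For fixed $j$ and $k$, (10) gives

$$\limsup_{n\to\infty}c_nw_k(n)\le\lambda_j\lim_{n\to\infty}\frac{w_k(n)}{w_j(n)}=\lambda_j.$$

Hence $c_nw_k(n)\to0$, and the supremum is attained at some $N_k\ge k$. Applying (10) at $n=N_k$ and at $n=N_{k+2}$ gives (12). This in turn implies $N_k\le N_{k+2}$.

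Now fix $k$ and choose a median $n\ge k$, so that

$$\sum_{n'\le n}b_{n'}w_k(n')\ge\frac{\lambda_k}2\qquad\text{and}\qquad\sum_{n'\ge n}b_{n'}w_k(n')\ge\frac{\lambda_k}2.$$

For $n'\ge k$, the quotient $w_j(n')/w_k(n')$ is nonincreasing in $n'$ if $j\le k$, and nondecreasing if $j\ge k$. Using the first sum in the former case and the second in the latter, we get

$$\lambda_j\ge\frac{\lambda_k}2\,\frac{w_j(n)}{w_k(n)}\qquad\text{for all }j.$$

Therefore $\ell_k\ge c_nw_k(n)\ge\lambda_k/2$.

(ii) Define

$$v_i(k)=\frac{\ell_i\,w_k(N_i)}{\ell_k\,w_i(N_i)}.$$

Then $v_i(i)=1$ and $v_i(k+2)=v_i(k)\,r_k(N_i)\ell_k/\ell_{k+2}$. By (12), $v_i(k)$ is nondecreasing for $k\le i$ and nonincreasing for $k\ge i$. So $v_i\le1$, and $I_i=\{k:v_i(k)\ge1/2\}$ is an interval of $\Pi$ containing $i$. Comparing the recursions for $v_i$ and $v_j$ factor by factor gives

$$v_i(k)\le v_i(j)\,v_j(k)\qquad\text{when $j$ lies between $i$ and $k$}.\tag{13}$$

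For fixed $j$ and $k$, (10) and $v_i(j)\le1$ give $\limsup_{i\to\infty}v_i(k)\le\ell_j/\ell_k$. Since $\ell_j\to0$, each $k$ lies in only finitely many $I_i$. Go through the intervals in order, discarding one whenever the remaining ones still cover $\Pi$. The survivors $\{I_i\}_{i\in J}$ cover $\Pi$, and none of them is redundant.

Let $i<j<l$ belong to $J$. By (13), a point of $I_j$ to the left of $i$ lies in $I_i$, and a point of $I_j$ to the right of $l$ lies in $I_l$. If $i\in I_l$ or $l\in I_i$, the points between $i$ and $l$ would also lie in $I_i\cup I_l$, making $I_j$ redundant. So $v_l(i)<1/2$ and $v_i(l)<1/2$. By (13),

$$v_l(k)\le\tfrac12v_i(k)\quad(k\le i),\qquad v_i(k)\le\tfrac12v_l(k)\quad(k\ge l).$$

Thus, as $i$ moves away from $k$ through $J$, the value $v_i(k)$ at least halves every two steps. Each side of $k$ contributes at most $4$, and so

$$\frac12\le\sum_{i\in J}v_i(k)\le8.$$

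Set $b_n=\sum_{i\in J,\,N_i=n}\ell_i/w_i(n)$. This is a finite sum because $N_i\ge i$. Then $\sum_nb_nw_k(n)=\ell_k\sum_{i\in J}v_i(k)$, which lies between $\ell_k/2$ and $8\ell_k$. Finally, (11) gives $\sigma_m(S^m)\sum b_n\le8\sum d_k\ell_k<\infty$. ∎

**Example (an order that does not occur).** For $j>k\ge1$, differentiating with respect to the subscript gives $r_j(x)\ge r_k(x)-(j-k)/k$. By (12), every admissible sequence therefore satisfies

$$\frac{\ell_{j+2}}{\ell_j}\ge\frac{\ell_{k+2}}{\ell_k}-\frac{j-k}k.$$

Take a sequence on $\Pi$ whose successive quotients all equal $1/2$ or $1/4$. Arrange that, for infinitely many $L$, a run of $L$ quotients $1/2$ starts beyond degree $L^2$ and is followed by a run of $L$ quotients $1/4$. Any sequence of the same order has a quotient at least $1/2-o(1)$ in the first run and one at most $1/4+o(1)$ in the second. This violates the inequality. By Theorem 8, no dot product kernel with nonnegative coefficients has eigenvalues of this order, although the sequence decreases geometrically.
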